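# Activized Learning at Most Scales: Polynomial Improvements for Every VC Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a class of VC dimension $d$, active learning reaches error $\varepsilon$ with $o(1/\varepsilon)$ labels for each target and distribution, and it is known that no fixed rate can replace the $o(1/\varepsilon)$. We show that the savings are nevertheless polynomial at most accuracies. One algorithm, for every target, distribution and real $w>d$, uses at most $(1/\varepsilon)^{\kappa(w)}$ labels, where $\kappa(w)=w/(w+1)^{1+1/w}<1$, at all $\varepsilon=2^{-s}$ outside a set of scales $s$ of logarithmic density at most $d/w$. This trade-off is exactly optimal for every $d$ and $w$. More generally, any passive or active learner whose label complexity is a power law can be improved polynomially at most scales. We also obtain guarantees that are uniform over targets and distributions: the algorithm uses at most $1/(R\varepsilon)$ labels at all but $O(d\log(dR))$ scales, and the total area under its learning curve is $O(d)$. The optimal exponents persist under bounded label noise.

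## 1. Introduction and Background

In pool-based active learning, the learner has a large supply of unlabeled examples and chooses which ones to have labeled. The basic theoretical question is how many labels this saves. For a concept space of VC dimension $d$ and noise-free labels, passive learning reaches expected error $\varepsilon$ with $O(d/\varepsilon)$ labels, and in general needs that many. Hanneke (2012), building on Balcan, Hanneke, and Vaughan (2010), proved that active learning always does better in the limit. Every passive algorithm can be *activized*, and in particular $o(1/\varepsilon)$ labels suffice for every target and distribution.

That theorem does not quantify the savings, and the known lower bounds suggest that they cannot be quantified without further assumptions. For every prescribed rate that is $o(1/\varepsilon)$, some problem of VC dimension one defeats it. However, these lower bounds apply only along a specially chosen sequence of accuracies. They leave the following questions open.

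- Can the savings be small at all accuracies, or even at most of them?
- If not, what is the best exponent that follows from the VC dimension alone?
- Does some form of the advantage hold uniformly over targets and distributions?

We answer all three. For example, for every class of VC dimension one and every target and distribution, $\varepsilon^{-0.72}$ labels suffice at 90% of scales and $\varepsilon^{-0.39}$ labels at half of them, measured by logarithmic density. At infinitely many scales $\varepsilon^{-1/4-o(1)}$ labels suffice, and the exponent $1/4$ is optimal.

### 1.1 Background

**Minimax bounds.** Dasgupta (2005) showed that simple classes, such as intervals, require $\Omega(1/\varepsilon)$ labels in the worst case. Hanneke and Yang (2015) showed that this happens for every class of infinite star number. The hard instance in these bounds changes with $\varepsilon$.

**Bounds for a fixed target and distribution.** Balcan, Hanneke, and Vaughan (2010) proved the $o(1/\varepsilon)$ bound with a distribution-dependent algorithm. They also gave the lower bound mentioned above, using a class of branches in a tree. Hanneke (2012) removed the dependence on the distribution by means of shatterable sets. He bounded the savings through a generalization of the disagreement coefficient, which for general VC classes is only guaranteed to be $o(1/\varepsilon)$.

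Hanneke, Karbasi, Moran, and Velegkas (2024) determined the universal rates of active learning for all classes. For a VC class with an infinite star tree, error $o(1/n)$ is achievable from $n$ labels, but no particular rate faster than $1/n$ is. As usual in that theory (Antos and Lugosi, 1998; Bousquet et al., 2021), the lower bound holds for infinitely many $n$. To our knowledge, no polynomial improvement for general VC classes was previously known, even along a subsequence. In the agnostic setting, Hanneke (2025) obtained a general improvement of a different kind, by a factor proportional to the best error rate in the class.

**Sources of our techniques.** We measure a version space by the expected number of ways it labels a random sample. The logarithm of this quantity is the annealed entropy (Vapnik, 1998). It plays the role of the shattering probabilities of Hanneke (2012), which Goel, Hanneke, Moran, and Shetty (2023) used as a potential for sequential prediction with abstention. Predicting the label that leaves the larger version space goes back to the halving algorithm (see Littlestone, 1988), and querying a most balanced point is the greedy rule analyzed by Dasgupta (2004). In exact learning of finite classes, a long greedy search is known to be repaid by a large reduction of the version space (see Hegedüs, 1995). Our main technical step is to obtain such a repayment for infinite classes, at all sample sizes simultaneously.

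### 1.2 Summary of Contributions

- We give an active learning algorithm whose learning curve satisfies a product inequality (Theorem 4). The inequality limits how often the curve can stall.
- We prove that this algorithm saves a factor $R$ at all but $O(d\log(dR))$ scales, and that the integral of its label complexity is $O(d)$. The constants are universal (Theorem 5).
- We determine the optimal trade-off between the exponent of the label complexity and the density of exceptional scales (Theorems 6 and 8). One consequence is that no power law is optimal for a VC class (Corollary 7).
- We transfer the polynomial savings to arbitrary passive algorithms (Theorem 9) and to bounded noise (Theorem 10).

### 1.3 Outline of the Paper

Section 2 gives definitions and examples. Section 3 presents the algorithm, and Section 4 states the upper and lower bounds. Section 5 treats noise, and Section 6 lists open problems. The proofs are in the appendices.

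## 2. Definitions and Notation

We use the model of Hanneke (2012), with the usual measurability conventions. The concept space $\mathbb C$ is a set of classifiers $\mathcal X\to\{-1,+1\}$ with VC dimension $1\le d<\infty$. There is a distribution $\mathcal P$ on $\mathcal X$ and a target $f\in\mathbb C$, and $\operatorname{er}(h)=\mathcal P(h\ne f)$. For $V\subseteq\mathbb C$, let $V[(x,y)]=\{h\in V:h(x)=y\}$.

An active learning algorithm $\mathcal A$ has access to an infinite i.i.d. sequence from $\mathcal P$ and may be randomized. Given a budget $n$, it sequentially requests at most $n$ labels and returns a classifier $\mathcal A(n)$. The unlabeled sequence can be split into independent subsequences, and *fresh* examples are ones used for no other purpose. A passive algorithm is the special case that uses only the first $n$ labeled examples.

**Definition 1.** The *label complexity* $\Lambda_{\mathcal A}(\varepsilon,f,\mathcal P)$ is the least integer $n\ge1$ such that $\mathbb E[\operatorname{er}(\mathcal A(n'))]\le\varepsilon$ for all $n'\ge n$, or $\infty$ if there is none.

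We usually omit $f$ and $\mathcal P$. Asymptotic notation involving $o(\cdot)$ refers to a fixed pair $(f,\mathcal P)$. The symbols $c,c_0,c_1,\dots$ denote universal constants. We write $\lg$ for $\log_2$ and $z_+=\max\{z,0\}$.

**Definition 2.** A *scale* is an integer $s\ge1$, representing the accuracy $2^{-s}$. The *upper logarithmic density* of a set $S$ of scales is
$$\operatorname{dens}(S)=\limsup_{K\to\infty}\frac1{\ln K}\sum_{s\in S,\ s\le K}\frac1s .$$

This equals the natural density of $S$ whenever the latter exists. For $w>0$ and $b\in(0,1]$, define
$$\kappa(w,b)=\max_{0\le u\le b}u(1-u)^{1/w},\qquad \kappa(w)=\kappa(w,1)=\frac{w}{(w+1)^{1+1/w}} .$$
The maximum is attained at $u=\min\{b,w/(w+1)\}$. We have $0<\kappa(w,b)<b$, and $\kappa(w,b)$ is continuous and strictly increasing in $w$. For instance $\kappa(1)=1/4$, $\kappa(2)\approx0.385$ and $\kappa(10)\approx0.715$. For large $w$, $1-\kappa(w)\sim(\ln w)/w$.

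### 2.1 Motivating Examples

The two examples below are informal and serve only as intuition.

**Example 1 (intervals).** Suppose the target is an interval of mass $p$. A natural learner samples at random until it finds a positive point, and then locates the endpoints by binary search. Its error stays near $p$ for about $1/p$ labels and then falls exponentially. So it fails to save a factor $R$ over $1/\varepsilon$ at only $O(\log R)$ scales. The location of these scales depends on $p$, but the bound on their number does not.

**Example 2 (trees).** Suppose the target is an infinite branch of a tree in which each node at depth $m-1$ has $N_m$ children. Spread the mass of each depth evenly, so that a node at depth $m$ has mass roughly $1/(N_1\cdots N_m)$. Finding the $m$th node of the branch takes about $N_m$ labels.

If $N_m$ is enormous compared with its predecessors, almost nothing is saved at the corresponding scale. But then the next node is very light, and a long range of scales needs no further labels. If instead $N_{m+1}=N_m^2$, the label complexity oscillates between about $\varepsilon^{-1/2}$ and $\varepsilon^{-1/4}$. We will see that $d$ interleaved trees form the worst case among all classes of VC dimension $d$.

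## 3. An Activizer Based on Annealed Entropy

### 3.1 A Potential for Version Spaces

For a finite sequence $Z$ of points, let $\Pi(V,Z)$ be the number of labelings of $Z$ realized by $V$. For each integer $j\ge1$, let
$$G_j(V)=\mathbb E[\Pi(V,Z)],\qquad Z\sim\mathcal P^{d2^{j+1}} .$$
For nonempty $V$, define
$$\mu_j(x,y)=\frac{G_j(V[(x,y)])}{G_j(V)},\qquad a_j(x)=\mu_j(x,+1)+\mu_j(x,-1)-1,$$
and put $a_0(x)=1$. Thus $\mu_j(x,y)$ is the fraction of labelings that survive the observation $(x,y)$, and $a_j(x)$ is the fraction that survive either label of $x$.

**Lemma 3.** For nonempty $V\subseteq\mathbb C$ and $j\ge1$,
$$1\le G_j(V)\le2^{d(j+3)},\qquad 0\le a_j\le1,\qquad \int a_j\,d\mathcal P\le2^{-j}.$$

The potential of $V$ and the *score* of an observation are
$$\Phi(V)=\sum_{j\ge1}j^{-3}\ln G_j(V),\qquad \ell(x,y)=\sum_{j\ge1}j^{-3}\big(1-\mu_j(x,y)\big).$$
By Lemma 3, $0\le\Phi(V)\le4d$. The score is a lower bound on the decrease of $\Phi$ caused by the observation.

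### 3.2 The Basic Procedure

The following procedure runs indefinitely. It takes a *reference algorithm* $\mathcal B$, which may be any passive or active learner. For the results that do not mention $\mathcal B$, one can use the trivial algorithm that returns a constant classifier.

> **Algorithm 0.** Input: reference algorithm $\mathcal B$. Output: classifiers $g_0,g_1,\dots$
>
> Set $V_1=\mathbb C$. For each *block* $k=0,1,\dots$, let $\tilde h_k=\mathcal B(2^k)$, run on fresh examples. Then perform the following steps for each *round* $t=2^k,\dots,2^{k+1}-1$, with $\ell$ and $a_j$ computed from $V_t$.
>
> 1. *Predict.* Let $\tilde\ell$ be $\ell$ rounded up to a grid of spacing $2^{-t}$ with a uniformly random shift. Let $h_t(x)$ be the label minimizing $\tilde\ell(x,\cdot)$, with ties resolved to $+1$.
> 2. *Balance.* Among $2^t$ fresh examples, request the label of the first one maximizing $\tilde\ell(x,h_t(x))$.
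> 3. *Search.* Draw $j\ge0$ with probability $1/((j+1)(j+2))$. Examine $2^j$ fresh examples, accepting each $x$ independently with probability $a_j(x)$. Request the label of the first accepted example, if any.
> 4. *Compare.* Among $2^t$ fresh examples, request the label of the first one with $h_t(x)\ne\tilde h_k(x)$, if any.
> 5. Let $V_{t+1}$ consist of the members of $V_t$ consistent with the labels from Steps 2–4.
>
> At the end of the block, draw $T_k$ uniformly from its rounds and output $g_k=h_{T_k}$.

Blocks $0,\dots,k$ together use fewer than $2^{k+3}$ labels. Write $\varepsilon_k=\operatorname{er}(g_k)$. We call $k_1<\dots<k_r$ a *chain* if
$$\varepsilon_{k_{i+1}}\le\varepsilon_{k_i}/4\quad(i<r),\qquad \varepsilon_{k_i}\ge8\cdot2^{-2^{k_i}}\quad(i\le r).$$

**Theorem 4.** For every $f\in\mathbb C$, $\mathcal P$ and $\mathcal B$, there is a positive random variable $\Gamma$ with $\mathbb E[\Gamma]\le5d$ such that the following hold almost surely.

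(i) $\sum_k2^k\varepsilon_k\le c_0\Gamma$.

(ii) For every chain $k_1<\dots<k_r$ and every $j\ge1$,
$$\prod_{i=1}^r\max\left\{1,\ \frac{2^{k_i}\min\{1,2^j\varepsilon_{k_i}\}}{c_0j^5\Gamma}\right\}\le2^{d(j+3)}.\tag{1}$$

(iii) For every $k$, $\ \varepsilon_k\le\max\big\{2\operatorname{er}(\tilde h_k),\ 2^{-2^k},\ 16\cdot2^{-(2^k/(c_0\Gamma))^{1/3}}\big\}$.

To interpret (1), associate the interval $[\sigma-k,\sigma]$ with a block $k$ whose error is $2^{-\sigma}$. Apart from the factor $c_0j^5\Gamma$, the logarithm of the $i$th term is the length of the $i$th interval inside $[0,j]$. So the intervals of a chain cover every initial segment at most about $d$ times on average. Each long wait for an improvement uses up a corresponding amount of entropy, and Sauer's lemma limits the supply.

### 3.3 Amplification and Implementation

To obtain guarantees on the expected error, we run several copies and select among their outputs. The selection step is a variant of the pairwise tests of Balcan, Hanneke, and Vaughan (2010) and Hanneke (2012).

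> **Meta-Algorithm 1.** Input: reference algorithm $\mathcal B$, budget $n$. If $n<32$, return any classifier.
>
> 1. For $i=1,\dots,\lfloor n^{1/4}\rfloor$, run an independent copy of Algorithm 0 through all blocks $k$ with $2^{k+5}i^2\le n$.
> 2. Return $\mathrm{Select}(H,n)$, where $H$ lists all the classifiers $g_k$ and $\tilde h_k$ produced.

> **Subroutine** $\mathrm{Select}(H,n)$. Let $m=\lfloor n/|H|^2\rfloor$.
>
> 1. For each unordered pair in $H$, examine $n2^{n+3}$ fresh examples. If the pair disagrees on at least $m$ of them, request the labels of the first $m$ such examples. A member that errs on more than $7m/12$ of these is *defeated*.
> 2. Return the first undefeated classifier, or the first classifier if all are defeated.

The copies use at most $\sum_in/(4i^2)\le n/2$ labels, and Select uses at most $n/2$.

As written, the scores involve $\mathcal P$. They can be replaced by estimates from a finite unlabeled sample whose size depends only on $n$ and $d$, at a cost of $2^{-n}$ in expected error (Appendix A.4). This is the only purpose of the rounding in Step 1. All results below hold for that implementation, which has no knowledge of $\mathcal P$. We make no claim of computational efficiency.

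## 4. The Magnitudes of Improvements

In this section, $\Lambda$ denotes the label complexity of Meta-Algorithm 1 with reference algorithm $\mathcal B$.

### 4.1 Uniform Bounds

**Theorem 5.** For every VC class $\mathbb C$, every $\mathcal B$, every $f\in\mathbb C$ and every $\mathcal P$:

(a) For every $R\ge2$, at most $cd\lg(dR)$ scales $s$ have $\Lambda(2^{-s})>2^s/R$.

(b) $\int_0^1\Lambda(\varepsilon)\,d\varepsilon\le cd$. In particular, the expected errors at budgets $n=1,2,\dots$ sum to at most $cd$.

(c) $\Lambda(\varepsilon)\le64\Lambda_{\mathcal B}(\varepsilon/4)+c\lg^3(2/\varepsilon)$ for all $\varepsilon\in(0,1)$.

Each of (a) and (b) implies the known bound $\Lambda(\varepsilon)=o(1/\varepsilon)$. Neither has a constant depending on $f$ or $\mathcal P$. Passive learning has no analogue of (b), since for thresholds with a uniformly random target its error is $\Omega(1/n)$ at every $n$.

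Part (a) already gives polynomial savings over any finite range of accuracies. Taking $R=2^{\beta K+1}$ for $\beta\in(0,1)$, we see that all but $cd(\beta K+\lg(2d))$ of the first $K$ scales satisfy $\Lambda(\varepsilon)\le(1/\varepsilon)^{1-\beta}$.

### 4.2 The Optimal Exponent

The following is our main result.

**Theorem 6.** Fix a VC class $\mathbb C$, a target $f\in\mathbb C$ and a distribution $\mathcal P$. Let $b=1$, or let $b\in(0,1)$ satisfy $\Lambda_{\mathcal B}(\varepsilon)\le(1/\varepsilon)^{b+o(1)}$. Then for every real $w>0$,
$$\operatorname{dens}\big\{s:\Lambda(2^{-s})>2^{\kappa(w,b)s}\big\}\le\frac dw.\tag{2}$$
Consequently,
$$\liminf_{\varepsilon\to0}\frac{\log\Lambda(\varepsilon)}{\log(1/\varepsilon)}\le\kappa(d,b)\le\frac{d}{(d+1)^{1+1/d}}.$$

The case $b=1$ requires no assumption on $\mathcal B$. The algorithm is not given $b$ or $w$.

**Corollary 7.** Suppose $\Lambda_{\mathcal B}(\varepsilon)=(1/\varepsilon)^{b+o(1)}$ for some $b>0$. For every $\beta>0$ there is $\xi>0$ such that $\Lambda(2^{-s})\le\Lambda_{\mathcal B}(2^{-s})^{1-\xi}$ outside a set of scales of density at most $\beta$.

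*Proof.* Apply Theorem 6 with $w=d/\beta$ and exponent $\min\{b,1\}$, and use $\kappa(w,\min\{b,1\})<b$. ∎

By Theorem 5(c), the improved algorithm also keeps the exponent $b$ at the remaining scales. Since $\mathcal B$ may itself be active, this shows that a power law is never the best possible label complexity for a VC class.

### 4.3 Lower Bounds

**Theorem 8.** Let $d\ge1$.

(a) For every real $w\ge d$ and $b\in(0,1]$, there are a class $\mathbb C$ of VC dimension $d$ and a distribution $\mathcal P$ with the following properties. Some algorithm $\mathcal B$ has $\Lambda_{\mathcal B}(\varepsilon)\le(1/\varepsilon)^{b+o(1)}$ for all $f\in\mathbb C$. For every active learning algorithm $\mathcal A$, some $f\in\mathbb C$ satisfies
$$\operatorname{dens}\big\{s:\Lambda_{\mathcal A}(2^{-s})>2^{\kappa(w,b)s}\big\}\ge\frac dw .$$
If $w=d$, this $f$ also satisfies $\Lambda_{\mathcal A}(\varepsilon)\ge(1/\varepsilon)^{\kappa(d,b)-o(1)}$ as $\varepsilon\to0$.

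(b) For every integer $R\ge128d^3$, there are a class of VC dimension $d$ and a distribution such that every $\mathcal A$ has a target with $\Lambda_{\mathcal A}(2^{-s})>2^s/R$ for at least $(d/4)\lg(dR)$ scales.

(c) For every class of VC dimension $d$ and every $\mathcal A$, some $f$ and $\mathcal P$ have $\int_0^1\Lambda_{\mathcal A}(\varepsilon)\,d\varepsilon\ge d/8$.

Thus both bounds in Theorem 6 are exactly optimal, and the minimax value of the integral in Theorem 5(b) is $\Theta(d)$ for every VC class.

### 4.4 Activizing an Arbitrary Passive Algorithm

For a passive algorithm we can say more, because an accurate classifier can supply its training labels. Let $\Lambda_*$ be the label complexity of Meta-Algorithm 1 with the trivial reference algorithm.

> **Meta-Algorithm 2.** Input: passive algorithm $\mathcal A_p$, budget $n$. Let $M=\lfloor n^{1/8}\rfloor$.
>
> 1. For $i=1,\dots,M$, run an independent copy of Meta-Algorithm 1 with the trivial reference algorithm and budget $\lfloor n/(4i^2)\rfloor$.
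> 2. For each resulting classifier and each $l=0,\dots,M-1$, label $2^l$ fresh examples with that classifier and run $\mathcal A_p$ on them.
> 3. Return $\mathrm{Select}(H,n)$, where $H$ lists the $M^2$ outputs of $\mathcal A_p$.

**Theorem 9.** Fix $f\in\mathbb C$, $\mathcal P$ and $\varepsilon,\delta\in(0,1)$, and suppose $m=\Lambda_{\mathcal A_p}(\varepsilon)$ is finite. Meta-Algorithm 2 has error at most $8\varepsilon$ with probability at least $1-\delta$ whenever
$$n\ge4\lceil\lg(2/\delta)\rceil^2\,\Lambda_*\!\Big(\frac1{8m}\Big)+c\lg^8\frac{2m}{\varepsilon\delta}.$$
If $\Lambda_{\mathcal A_p}(\varepsilon)\le(1/\varepsilon)^{p+o(1)}$ for some $p>0$, then the label complexity $\Lambda_a$ of Meta-Algorithm 2 satisfies, for every $w>0$,
$$\operatorname{dens}\{s:\Lambda_a(2^{-s})>2^{p\kappa(w)s}\}\le d/w.$$

## 5. Bounded Label Noise

Now suppose the pairs $(X_i,Y_i)$ are i.i.d. from a joint distribution with marginal $\mathcal P$. The distribution has *bounded noise* if, for some $f\in\mathbb C$ and $\eta>0$,
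$$\mathbb P(Y\ne f(X)\mid X)\le\tfrac12-\eta\quad\text{almost surely}.$$
Label complexity now refers to the excess error $\mathbb P(h(X)\ne Y)-\mathbb P(f(X)\ne Y)$.

**Theorem 10.** For every VC class and every algorithm $\mathcal B$, there is an active learning algorithm whose label complexity satisfies the conclusions of Theorem 6 under every distribution with bounded noise, subject to the same condition on $b$. The algorithm does not depend on $\eta$ or $\mathcal P$.

The proof combines Theorem 6 with repeated querying (Kääriäinen, 2006) on a discretized instance space, as in Hanneke and Yang (2015).

## 6. Open Problems

- Our algorithm uses a very large number of unlabeled examples. Can the exponents of Theorem 6 be achieved in time polynomial in $d$ and $1/\varepsilon$, given a consistency oracle?
- Theorem 6 is optimal over all classes of VC dimension $d$. What is the optimal trade-off for a particular class, such as linear separators?
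- Under Tsybakov noise, the minimax label complexity of active learning can still be of order $1/\varepsilon$, up to logarithms (Hanneke and Yang, 2015). Our simulation of noise-free labels is too costly there. What is the analogue of (2)?

## Appendix A. Proofs Related to Section 3

### A.1 Proof of Lemma 3

We use two standard facts about a set $F\subseteq\{-1,+1\}^D$ of VC dimension at most $d\le D$. First, $|F|\le(eD/d)^d$ (Sauer, 1972; Blumer et al., 1989). Second, at most $d|F|$ unordered pairs in $F$ differ in exactly one coordinate (Haussler, Littlestone, and Warmuth, 1994).

Let $D=d2^{j+1}$. The first fact gives $1\le G_j(V)\le2^{d(j+3)}$. Next,
$$\Pi(V[(x,+1)],Z)+\Pi(V[(x,-1)],Z)=\Pi(V,(Z,x)),$$
and the right side lies between $\Pi(V,Z)$ and $2\Pi(V,Z)$. Hence $0\le a_j\le1$. Also $\int a_j\,d\mathcal P=(G'-G)/G$, where $G=G_j(V)$ and $G'=\mathbb E[\Pi(V,Z')]$ for $Z'\sim\mathcal P^{D+1}$.

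Deleting the $i$th point of $Z'$ decreases $\Pi$ by the number of pairs of labelings that differ only in coordinate $i$. Summing over $i$, applying the second fact and taking expectations gives $(D+1)(G'-G)\le dG'$. Therefore $(G'-G)/G\le d/(D+1-d)\le2^{-j}$. ∎

### A.2 Proof of Theorem 4

Let $\mathcal F_t$ be the history through Step 1 of round $t$, and define
$$\gamma_t=2^{-t}+\mathbb E[\Phi(V_t)-\Phi(V_{t+1})\mid\mathcal F_t].$$
Since $f\in V_{t+1}\subseteq V_t$, the potential is nonincreasing and stays in $[0,4d]$. So $\gamma_t>0$ and $\sum_t\mathbb E[\gamma_t]\le5d$.

**Lemma 11.** In round $t$ of block $k$, let $E=\{x:h_t(x)\ne f(x)\}$ and $\varepsilon=\mathcal P(E)$. Almost surely:

(a) $\varepsilon\le c_1\gamma_t$, and $\int_Ea_j\,d\mathcal P\le c_1j^52^{-j}\gamma_t$ for all $j\ge1$.

(b) $\mathcal P\big(x:\ell(x,h_t(x))>2\gamma_t\big)\le2^{-t}$.

(c) If $\varepsilon\ge\max\{2\operatorname{er}(\tilde h_k),2^{-t}\}$, then $72\gamma_t\lg^3(16/\varepsilon)\ge1$.

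*Proof.* Condition on $\mathcal F_t$. If the label of $x$ is requested in this round, then $V_{t+1}\subseteq V_t[(x,f(x))]$. Since $-\ln\mu\ge1-\mu$,
$$\Phi(V_t)-\Phi(V_{t+1})\ge\ell(x,f(x))\ge\tilde\ell(x,f(x))-2^{-t}.$$
Thus, if $X$ is the example requested in any one of Steps 2–4,
$$\gamma_t\ge\mathbb E[\tilde\ell(X,f(X))],\tag{3}$$
where the integrand is taken to be zero if that step requests nothing.

Let $J(x)=\min\{j\ge1:a_j(x)\le1/2\}$. By Lemma 3 and Markov's inequality, $\mathcal P(J>j)\le2^{1-j}$, so $J$ is finite almost everywhere. For $x\in E$, the label $f(x)$ maximizes $\tilde\ell(x,\cdot)$. Hence
$$\tilde\ell(x,f(x))\ge\frac{\ell(x,+1)+\ell(x,-1)}2=\frac12\sum_{j\ge1}\frac{1-a_j(x)}{j^3}\ge\frac1{4J(x)^3}.\tag{4}$$

(a) Let $\bar a_j=\int a_j\,d\mathcal P\le2^{-j}$. Given $j$, the example requested in Step 3 has sub-probability density
$$a_j(x)\sum_{i=0}^{2^j-1}(1-\bar a_j)^i\ge a_j(x)\sum_{i=0}^{2^j-1}(1-i2^{-j})\ge2^{j-1}a_j(x)$$
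with respect to $\mathcal P$. Its density is therefore at least
$$q(x)=\sum_{j\ge0}\frac{2^{j-1}a_j(x)}{(j+1)(j+2)}.$$
By (3) and (4), $4\gamma_t\ge\int_EqJ^{-3}\,d\mathcal P$.

Let $\theta=\inf_{i\ge0}2^i/(1+i)^5>0$. Since $a_{J-1}>1/2$, the term of $q$ with index $J-1$ gives
$$qJ^{-3}\ge\frac{2^J}{16J^5}\ge\frac\theta8.$$
This proves the first claim. Now fix $j\ge1$. Where $J\le j$, the term with index $j$ gives $qJ^{-3}\ge2^ja_j/(12j^5)$. Where $J>j$, we have $J\le j(1+J-j)$, so
$$qJ^{-3}\ge\frac{2^J}{16J^5}\ge\frac{\theta2^j}{16j^5}\ge\frac{\theta2^ja_j}{16j^5}.$$
Integrating over $E$ proves the second claim.

(b) For the example $X$ of Step 2, $\tilde\ell(X,f(X))\ge\tilde\ell(X,h_t(X))$. This is at least the largest value of $\ell(x,h_t(x))$ among the $2^t$ examples. If (b) failed, that value would exceed $2\gamma_t$ with probability greater than $1-1/e>1/2$, contradicting (3).

(c) Let $W=\{h_t\ne\tilde h_k\}$. Then $\mathcal P(W)\le3\varepsilon/2$ and $\mathcal P(W\cap E)\ge\varepsilon/2$. Put $j=\lceil\lg(8/\varepsilon)\rceil\le\lg(16/\varepsilon)$. Since $\mathcal P(J>j)\le\varepsilon/4$, the set $E\cap\{J\le j\}$ has conditional probability at least $1/6$ given $W$. Step 4 finds a point of $W$ with probability at least $1-e^{-1/2}>1/3$. By (3) and (4), $\gamma_t\ge1/(72j^3)$. ∎

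*Proof of Theorem 4.* Let $\Gamma=\sum_k2^k\gamma_{T_k}$. The $T_k$ are independent of the rounds, so $\mathbb E[\Gamma]=\sum_t\mathbb E[\gamma_t]\le5d$. Also $\gamma_{T_k}\le2^{-k}\Gamma$. Take $c_0=\max\{4c_1+4,72\}$. Parts (i) and (iii) follow from Lemma 11(a) and (c).

For (ii), fix $j$. A subsequence of a chain is a chain, so we may discard every index whose factor in (1) equals one. The remaining indices satisfy $2^{k_i}>c_0j^5\Gamma\ge4j^3\Gamma$. Let $U_i=V_{T_{k_i}}$, and let $\mu^{(i)}$ and $a^{(i)}$ be the functions $\mu_j$ and $a_j$ computed from $U_i$. By Lemma 11(b), outside a set $N_i$ of mass at most $2^{-2^{k_i}}\le\varepsilon_{k_i}/8$,
$$1-\mu^{(i)}(x,g_{k_i}(x))\le2j^32^{-k_i}\Gamma\le\tfrac12.\tag{5}$$

Remove $N_i$ from the set $\{g_{k_i}\ne f\}$. If $i<r$, also remove $N_{i+1}$ and $\{g_{k_{i+1}}\ne f\}$. The remaining set has mass at least $(1-\frac18-\frac1{32}-\frac14)\varepsilon_{k_i}\ge\varepsilon_{k_i}/2$. By Lemma 11(a), it contains a point $x_i$ with
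$$a^{(i)}(x_i)\le\frac{2c_1j^5\Gamma}{2^{k_i}2^j\varepsilon_{k_i}}.$$
Since $f(x_i)=-g_{k_i}(x_i)$, combining this with (5) gives
$$m_i:=\mu^{(i)}(x_i,f(x_i))=a^{(i)}(x_i)+1-\mu^{(i)}(x_i,g_{k_i}(x_i))\le\frac{c_0j^5\Gamma}{2\cdot2^{k_i}\min\{1,2^j\varepsilon_{k_i}\}}.$$

For $i<r$, we have $x_i\notin N_{i+1}$ and $g_{k_{i+1}}(x_i)=f(x_i)$. Applying (5) with index $i+1$, and then the inclusion $U_{i+1}\subseteq U_i$, we obtain
$$G_j(U_{i+1})\le2G_j\big(U_{i+1}[(x_i,f(x_i))]\big)\le2G_j\big(U_i[(x_i,f(x_i))]\big)=2m_iG_j(U_i).$$
This step does not require the label of $x_i$ to have been requested. Finally, $f\in U_r[(x_r,f(x_r))]$ gives $1\le m_rG_j(U_r)$. Hence $1\le G_j(\mathbb C)\prod_i(2m_i)$, and Lemma 3 yields (1). ∎

### A.3 Selection and Amplification

**Lemma 12.** If $1\le|H|\le2n^{1/4}\lg n$, then with probability at least $1-ce^{-n^{1/3}}$, the output of $\mathrm{Select}(H,n)$ has error at most $\max\{2\min_{h\in H}\operatorname{er}(h),2^{-n}\}$.

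*Proof.* Let $h^*$ have the least error in $H$. Conditional on disagreeing with any other member, it errs with probability at most $1/2$. By Hoeffding's inequality, it is defeated with probability at most $|H|e^{-m/72}$.

Suppose $\operatorname{er}(h)>\max\{2\operatorname{er}(h^*),2^{-n}\}$. Then $\mathcal P(h\ne h^*)>2^{-n-1}$. By a Chernoff bound, the pair has fewer than $m\le n$ disagreements with probability at most $e^{-n}$. Conditional on $h\ne h^*$, the classifier $h$ errs with probability at least $2/3$. So $h$ is undefeated with probability at most $e^{-n}+e^{-m/72}$.

The total failure probability is at most $3|H|e^{-m/72}$. The claim follows since $m\ge\sqrt n/(4\lg^2n)-1$. ∎

Let $\hat h_n$ be the output of Meta-Algorithm 1.

**Lemma 13.** For integers $k\ge0$ and $L\ge1$, any $\theta\ge0$, and all $n\ge2^{k+5}L^4$,
$$\mathbb E[\operatorname{er}(\hat h_n)]\le2\theta+2\,\mathbb E[\varepsilon_k]\,\mathbb P(\varepsilon_k>\theta)^{L-1}+c_2e^{-n^{1/3}},\tag{6}$$
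$$\mathbb E[\operatorname{er}(\hat h_n)]\le2\,\mathbb E[\operatorname{er}(\mathcal B(2^k))]+c_2e^{-n^{1/3}}.\tag{7}$$

*Proof.* The first $L$ copies all complete block $k$. Their errors $\varepsilon_k^{(1)},\dots,\varepsilon_k^{(L)}$ are independent, and their minimum is at most $\theta+\varepsilon_k^{(1)}\prod_{i=2}^L\mathbf 1[\varepsilon_k^{(i)}>\theta]$. The list $H$ also contains an output of $\mathcal B(2^k)$, and it has at most $2n^{1/4}\lg n$ members. Both bounds now follow from Lemma 12. ∎

### A.4 Replacing the Scores by Estimates

We use randomized rounding to make decisions stable under estimation, as in Impagliazzo, Lei, Pitassi, and Sorrell (2022).

Fix $n$, and let $1/\zeta$ be a large integer. Using a separate unlabeled sample $W$, estimate $G_j(\cdot)$ for $j\le1/\zeta$ by averaging $\Pi$ over independent tuples, and truncate the series for $\ell$ at $1/\zeta$. The counts are at most $2^{d(j+3)}$ and the denominators $G_j(V)$ are at least one. So, for a size of $W$ depending only on $d$ and $\zeta$, the following holds for each fixed $(V,x)$. With probability at least $1-\zeta$, the estimates of $\ell(x,\pm1)$ and of all $a_j(x)$ with $j\le1/\zeta$ are accurate to within $\zeta$. The implementation uses these estimates, and it skips Step 3 when $j>1/\zeta$.

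Couple the exact and estimated versions by giving them the same fresh examples and random numbers. Choose $j_0$ so that the probability that some round draws $j>j_0$ is at most $2^{-n-1}$. Outside that event, a run evaluates scores only at a fixed list of positions among its fresh examples. We include in this list the evaluations of all candidates inside Select and at one independent test point. The length $M$ of the list depends only on $n$.

In the exact version, each evaluated pair $(V_t,x)$ is independent of $W$ and of the grid shift of round $t$. Since $t\le n$, the two versions obtain different rounded scores or acceptance decisions at a given position with probability at most $\zeta(2+2^{n+2})$. Choose $\zeta\le1/j_0$ with $M\zeta(2+2^{n+2})\le2^{-n-1}$.

The two outputs then agree at the test point with probability at least $1-2^{-n}$. Their expected errors therefore differ by at most $2^{-n}$, which we absorb into the last terms of (6) and (7). All later arguments use Meta-Algorithm 1 only through these two bounds.

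## Appendix B. Proofs of the Upper Bounds in Section 4

### B.1 Proof of Theorem 5

(a) Choose an even integer $L\ge40$ with $L=O(\lg(dR))$ and
$$2^{L/2}\ge\max\{200c_0d,\ (2+20c_0+c_2)d,\ 32L^4R\}.$$
Call block $k$ *slow* if $\varepsilon_k>2^{-k-L}$. The event $\Gamma\le50d$ has probability at least $0.9$, and on it $c_0\Gamma\le2^L/4$.

On this event, take any finite set of slow blocks $k\ge4L$ in one residue class modulo $2L$. If $k<k'$ are two of them, Theorem 4(i) gives $\varepsilon_{k'}\le c_0\Gamma2^{-k-2L}\le\varepsilon_k/4$. Also $\varepsilon_k>2^{-2k}\ge8\cdot2^{-2^k}$. So these blocks form a chain.

Apply (1) with $j=5L$. Each numerator is at least $2^{4L}$. Each denominator is at most $2^L(5L)^5\le2^{2L}$. The length $r$ of the chain therefore satisfies $2Lr\le d(5L+3)$, so $r\le3d$. Hence on this event there are at most $4L+6dL\le10dL$ slow blocks.

Let $Q=\{k:\mathbb P(k\text{ is slow})>1/2\}$. For each $k\in Q$, the probability that $k$ is slow and $\Gamma\le50d$ is at least $0.4$. Thus $|Q|\le25dL$.

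Let $k\notin Q$ and $n\ge2^{k+5}L^4$. Then $n^{1/3}\ge k+L$, and Theorem 4(i) gives $\mathbb E[\varepsilon_k]\le5c_0d2^{-k}$. By (6) with $\theta=2^{-k-L}$,
$$\mathbb E[\operatorname{er}(\hat h_n)]\le(2+20c_0+c_2)d\,2^{-k-L}\le2^{-k-L/2}.$$
So the scale $s=k+L/2$ has $\Lambda(2^{-s})\le2^{k+5}L^4\le2^s/R$. At most $L/2+25dL$ scales are not of this form.

(b) Let $e_n=\sup_{n'\ge n}\mathbb E[\operatorname{er}(\hat h_{n'})]$. For $2^{k+5}\le n<2^{k+6}$, inequality (6) with $L=1$ and $\theta=0$ gives $e_n\le2\mathbb E[\varepsilon_k]+c_2e^{-n^{1/3}}$. By Theorem 4(i),
$$\sum_{n\ge1}e_n\le31+64\sum_k2^k\mathbb E[\varepsilon_k]+c_2\sum_ne^{-n^{1/3}}=O(d).$$
Since $\Lambda(\varepsilon)=1+|\{n:e_n>\varepsilon\}|$, its integral equals $1+\sum_ne_n$.

(c) If $n\ge64\Lambda_{\mathcal B}(\varepsilon/4)$, the largest $k$ with $2^{k+5}\le n$ has $2^k\ge\Lambda_{\mathcal B}(\varepsilon/4)$. Then (7) bounds the expected error by $\varepsilon/2+c_2e^{-n^{1/3}}$, which is at most $\varepsilon$ once $n\ge c\lg^3(2/\varepsilon)$. ∎

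### B.2 Proof of Theorem 6

Let $\alpha=\kappa(w,b)$ and fix $\lambda>1$. Put $k(s)=\lfloor\alpha s/\lambda\rfloor$. We say that a run of Algorithm 0 *misses* scale $s$ if $\varepsilon_{k(s)}>2^{-s}$.

**Lemma 14.** Almost surely, the set of missed scales has density at most
$$\beta(\lambda)=\lambda d\left(\frac1w+\frac{5\lambda^3\ln\lambda}{\alpha}\right).$$

*Proof.* First, almost surely,
$$\varepsilon_k\le2^{-(1/b-o(1))k}.\tag{8}$$
For $b=1$ this follows from Theorem 4(i). Otherwise, the assumption on $\mathcal B$ gives $\mathbb E[\operatorname{er}(\tilde h_k)]\le2^{-(1/b-o(1))k}$. By Markov's inequality and the Borel–Cantelli lemma, $\operatorname{er}(\tilde h_k)\le k^2\mathbb E[\operatorname{er}(\tilde h_k)]$ for all large $k$. Then Theorem 4(iii) gives (8).

Fix a run for which $\Gamma<\infty$ and (1) and (8) hold. For a missed scale $s$, write
$$k=k(s),\qquad \sigma=\lg(1/\varepsilon_k)<s,\qquad v=\frac{k}{\lambda\sigma}.$$
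By (8), $\sigma\to\infty$ and $k/\sigma\le b+o(1)$ as $s\to\infty$ through missed scales. Let $B=\lambda/(\lambda-1)$. Since $\sigma<s=O(k)$, there is an $s_0$ such that every missed $s\ge s_0$ satisfies all of the following:
$$\frac\alpha{\lambda^3}\le\frac{\alpha s}{\lambda^3\sigma}\le v\le\frac b{\sqrt\lambda},\qquad(1-v)\sigma\ge1,\tag{9}$$
$$\frac\sigma\lambda\le\sigma-2,\qquad\frac\lambda\sigma\le\ln\lambda,\qquad\varepsilon_k\ge8\cdot2^{-2^k},\tag{10}$$
$$\lg\big(c_0\lceil B\sigma\rceil^5\Gamma\big)\le(1-1/\lambda)k.\tag{11}$$

*Step 1: covering the missed scales.* Fix $K$. Let $s_1$ be the largest missed scale in $[s_0,K]$. Given $s_i$, with associated values $k_i,\sigma_i,v_i$, let $s_{i+1}$ be the largest missed scale in $[s_0,\sigma_i/\lambda)$. Stop when there is none. The intervals $[\sigma_i/\lambda,s_i]$ cover all missed scales in $[s_0,K]$.

By (10), $\sigma_{i+1}<s_{i+1}<\sigma_i-2$. Thus $\varepsilon_{k_i}<\varepsilon_{k_{i+1}}/4$, and since $k(\cdot)$ is nondecreasing, $k_{i+1}<k_i$. So the $k_i$, taken in reverse order, form a chain.

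Put $\rho_i=-\ln(1-v_i)$. Since $v_i\le b$, the definition of $\kappa$ gives $v_i(1-v_i)^{1/w}\le\alpha$, that is, $\ln(v_i/\alpha)\le\rho_i/w$. Also $\rho_i\ge v_i\ge\alpha/\lambda^3$. Using (9) and (10),
$$\sum_{\sigma_i/\lambda\le s\le s_i}\frac1s\le\frac\lambda{\sigma_i}+\ln\frac{\lambda s_i}{\sigma_i}\le\ln\frac{v_i}\alpha+5\ln\lambda\le\left(\frac1w+\frac{5\lambda^3\ln\lambda}\alpha\right)\rho_i.\tag{12}$$

*Step 2: averaging the product inequality over $j$.* Let
$$F_i(z)=\big(v_i\sigma_i-(\sigma_i-z)_+\big)_+,$$
which is the length of $[(1-v_i)\sigma_i,\sigma_i]\cap[0,z]$. Suppose $1\le z\le B\sigma_i$ and $j=\lceil z\rceil$. The binary logarithm of the factor for $k_i$ in (1) is
$$\big(k_i-(\sigma_i-j)_+-\lg(c_0j^5\Gamma)\big)_+ .$$
By (11) and the identity $k_i/\lambda=v_i\sigma_i$, this is at least $F_i(z)$. Therefore, for all $z\ge1$,
$$\sum_iF_i(z)\,\mathbf 1[z\le B\sigma_i]\le d(z+4).$$

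Integrate this inequality against $dz/z^2$ over $[1,BK]$. The right side contributes at most $d\ln(BK)+4d$. By Fubini's theorem and (9), the $i$th term on the left contributes
$$\int_{(1-v_i)\sigma_i}^{\sigma_i}\left(\frac1y-\frac1{B\sigma_i}\right)dy\ge\left(1-\frac1B\right)\rho_i=\frac{\rho_i}\lambda .$$
Hence $\sum_i\rho_i\le\lambda d(\ln(BK)+4)$. Now sum (12) over $i$, divide by $\ln K$, and let $K\to\infty$. ∎

*Proof of Theorem 6.* Let $S=\{s:\mathbb P(s\text{ is missed})>1-1/s\}$. Then
$$\sum_{s\in S,\ s\le K}\frac1s\le\mathbb E\Bigg[\sum_{s\le K,\ s\text{ missed}}\frac1s\Bigg]+\sum_{s\ge1}\frac1{s^2}.$$
The sum inside the expectation is at most $1+\ln K$. So Lemma 14 and the reverse Fatou lemma give $\operatorname{dens}(S)\le\beta(\lambda)$.

For $s\notin S$, apply (6) with $k=k(s)$, $\theta=2^{-s}$ and $L=s^2+1$. For every $n\ge n_s:=2^{k(s)+5}L^4$,
$$\mathbb E[\operatorname{er}(\hat h_n)]\le2\cdot2^{-s}+2e^{-s}+c_2e^{-s^2},$$
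which is at most $2^{-(s-2)}$ for large $s$. Also $n_s=2^{\alpha s/\lambda+o(s)}\le2^{\alpha(s-2)}$ for large $s$. Thus, up to finitely many elements, the set in (2) is contained in $\{s-2:s\in S\}$. Its density is at most $\beta(\lambda)$, and letting $\lambda\downarrow1$ proves (2).

For $w>d$, the complement of that set is infinite, so the limit inferior is at most $\kappa(w,b)$. Letting $w\downarrow d$ completes the proof. ∎

### B.3 Proof of Theorem 9

We first note that (2) is stable under subpolynomial factors and rescaling.

**Lemma 15.** Let $\Lambda$ be nonincreasing and satisfy (2) for all $w>0$. Suppose $\Lambda'(\varepsilon)\le(1/\varepsilon)^{o(1)}\Lambda(\varepsilon^{p+o(1)})$ for some $p>0$. Then for all $w>0$,
$$\operatorname{dens}\{s:\Lambda'(2^{-s})>2^{p\kappa(w,b)s}\}\le d/w.$$

*Proof.* Call this set $S'$. Fix $w'\in(0,w)$, and choose $p'>p$ with $p'\kappa(w',b)<p\kappa(w,b)$. Let $S$ be the set in (2) for $w'$.

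For large $s$ and every $y\in[p's,p'(s+1)]$, monotonicity gives $\Lambda'(2^{-s})\le2^{o(s)}\Lambda(2^{-\lceil y\rceil})$. So if $s\in S'$ is large, then $\lceil y\rceil\in S$ for all such $y$. Hence
$$\sum_{s\in S',\ s\le K}\ln(1+1/s)\le O(1)+\int_1^{p'(K+1)}\mathbf 1[\lceil y\rceil\in S]\,\frac{dy}y .$$
It follows that $\operatorname{dens}(S')\le\operatorname{dens}(S)\le d/w'$. Let $w'\uparrow w$. ∎

*Proof of Theorem 9.* Let $L=\lceil\lg(2/\delta)\rceil$ and $l=\lceil\lg m\rceil$. For a suitable $c$, the condition on $n$ ensures that $M\ge\max\{L,l+1\}$, that $2^{-n}\le\varepsilon$, and that the failure probability in Lemma 12 is at most $\delta/2$.

For each $i\le L$, the $i$th classifier in Step 1 has expected error at most $1/(8m)$. It therefore labels all $2^l<2m$ fresh examples correctly with probability at least $3/4$. By Markov's inequality, $\mathcal A_p$ applied to the same examples with their true labels has error at most $4\varepsilon$ with probability at least $3/4$.

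Both events occur with probability at least $1/2$, independently over $i$. So with probability at least $1-\delta/2$, some candidate has error at most $4\varepsilon$. Lemma 12 gives the first claim.

Taking $\delta=\varepsilon$ makes the expected error at most $9\varepsilon$. Under the assumption of the second claim, this gives $\Lambda_a(\varepsilon)\le(1/\varepsilon)^{o(1)}\Lambda_*(\varepsilon^{p+o(1)})$. Now apply Theorem 6 with $b=1$, and then Lemma 15. ∎

## Appendix C. Proof of Theorem 8

Parts (a) and (b) use $d$ disjoint trees of the kind introduced by Balcan, Hanneke, and Vaughan (2010).

**The construction.** The points of $\mathcal X$ are arranged in levels $m=1,2,\dots$. Each node of level $m-d$ has $N_m\ge2$ children in level $m$. For $m\le d$, level $m$ consists of the $N_m$ children of a root that is not in $\mathcal X$. This gives one tree for each residue modulo $d$. A concept is positive exactly on one full branch of each tree. All nodes of level $m$ have the same mass $p_m$.

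Two nodes of one tree cannot be shattered. If one descends from the other, it cannot be positive while its ancestor is negative, and otherwise they cannot both be positive. A set with one node from each tree is shattered. So the VC dimension is $d$.

**The cost of one level.** Draw $f$ by choosing each successive child uniformly at random. We claim that for every algorithm $\mathcal A$, level $m$ and budget $n$,
$$\mathbb P\big(\operatorname{er}(\mathcal A(n))<p_m\big)\le\frac{n+1}{N_m}.\tag{13}$$
Let $x$ be the positive node of level $m$. Condition on its parent, on the branches in the other trees, on the unlabeled sequence, and on the randomness of $\mathcal A$. Then $x$ is uniform among $N_m$ siblings, and all labels outside their subtrees are determined.

Consider the execution in which every request in those subtrees is answered $-1$. It touches at most $n$ of the subtrees. Unless $x$ is the root of one of these, it coincides with the actual execution. Its output can have error below $p_m$ only if it labels all the siblings correctly, which happens for at most one value of $x$. This proves (13).

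**Part (a).** Let $u=\min\{b,w/(w+1)\}$ and $r=1/(1-u)$, so that $\alpha:=\kappa(w,b)=ur^{-1/w}$. Put
$$\sigma_m=r^{m/d},\qquad N_m=\lceil2^{u\sigma_m}\rceil,$$
and give level $m$ total mass $2^{-m}$. In this part, implicit constants may depend on $d,w,b$. Level $m$ has $N_mN_{m-d}N_{m-2d}\cdots$ nodes. Since $u(1+r^{-1}+r^{-2}+\cdots)=1$,
$$\lg(1/p_m)=\sigma_m+O(m).$$
The level sizes are nondecreasing, so $p_{m+1}\le p_m/2$.

Let $\mathcal B$ find the positive nodes level by level, by requesting the labels of all children of the known positive parent. Under $\mathcal P$, each child almost surely occurs in the unlabeled sequence. The algorithm predicts $-1$ except at the positive nodes it has found. After $mN_m$ labels, its error is at most $2p_{m+1}$. For small $\varepsilon$, the least $m$ with $2p_{m+1}\le\varepsilon$ has $2p_m>\varepsilon$, and hence $\sigma_m\le(1+o(1))\lg(1/\varepsilon)$. So $\Lambda_{\mathcal B}(\varepsilon)\le(1/\varepsilon)^{u+o(1)}$, and $u\le b$.

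Now fix $\mathcal A$ and let $n_m=\lfloor N_m/m^2\rfloor$. With these budgets, the right sides of (13) are summable. Hence there is a fixed $f$ for which the corresponding conditional probabilities given $f$ are summable. For this $f$ and all large $m$, we have $\mathbb E[\operatorname{er}(\mathcal A(n_m))]>p_m/2$. Therefore, for some constant $C$ and all large $m$,
$$s\ge\sigma_m+Cm\quad\Longrightarrow\quad\lg\Lambda_{\mathcal A}(2^{-s})\ge u\sigma_m-Cm.\tag{14}$$

It follows that $\Lambda_{\mathcal A}(2^{-s})>2^{\alpha s}$ for all integers $s$ in
$$\big[\sigma_m+Cm,\ \ r^{1/w}\sigma_m-Cm/\alpha\big).$$
Since $w\ge d$, this interval lies in $[\sigma_m,\sigma_{m+1})$. Its contribution to $\sum1/s$ is $(\ln r)/w+o(1)$, while $\ln\sigma_{m+1}=(m+1)(\ln r)/d$. So the density is at least $d/w$.

Finally, for large $s$, take the largest $m$ with $\sigma_m+Cm\le s$. Then $s\le(1+o(1))r^{1/d}\sigma_m$, and (14) gives $\lg\Lambda_{\mathcal A}(2^{-s})\ge(ur^{-1/d}-o(1))s$. When $w=d$, the coefficient is $\kappa(d,b)$. Monotonicity extends the bound to all $\varepsilon\to0$.

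**Part (b).** Keep only levels $1,\dots,d$. Give each mass $1/d$, and set $N_m=8dR^m$ and $n_m=R^m$. The right sides of (13) then sum to at most $1/4$. So some $f$ has $\mathbb E[\operatorname{er}(\mathcal A(n_m))]>p_m/2$ for all $m\le d$. For this $f$,
$$\Lambda_{\mathcal A}(2^{-s})>R^m\ge2^s/R\qquad\text{whenever }16d^2R^m\le2^s\le R^{m+1}.$$
These $d$ ranges are disjoint. Each contains at least $\lg(R/(32d^2))\ge\frac14\lg(dR)$ scales.

**Part (c).** For $d=1$ this follows from $\Lambda_{\mathcal A}\ge1$. Otherwise, let $\mathcal P$ be uniform on $d$ shattered points, and draw their labels uniformly. With budget $\lfloor d/2\rfloor$, the average error is at least $1/4$. So some target has $\Lambda_{\mathcal A}(\varepsilon)\ge d/2$ for all $\varepsilon<1/4$. ∎

## Appendix D. Proof of Theorem 10

We continue to write $\operatorname{er}(h)=\mathcal P(h\ne f)$. Under bounded noise, the excess error of $h$ lies between $2\eta\operatorname{er}(h)$ and $\operatorname{er}(h)$.

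Consider first a hybrid execution of Meta-Algorithm 1, in which the calls to $\mathcal B$ receive noisy labels and all other requests are answered by $f$. The preceding proofs use nothing about $\mathcal B$ except the errors of its outputs, and the factor $2\eta$ does not affect $b$. So the label complexity $\Lambda$ of the hybrid, measured by $\operatorname{er}$, satisfies (2). By Theorem 5(b) and monotonicity, it is also $O(d/\varepsilon)$.

We now simulate the hybrid. Given a budget $n'\ge2$, let $m=\lceil\lg^2n'\rceil$, and run it with budget $n=\lfloor n'/m\rfloor$. To its $i$th unlabeled example $X_i$ we attach $m$ *companions*, as follows.

Draw a separate unlabeled sample, and choose one member of $\mathbb C$ for each labeling of that sample realized by $\mathbb C$. The member $g$ that agrees with $f$ on the sample is a consistent hypothesis. For a sample of size $D\ge2$, it therefore has $\mathbb E[\operatorname{er}(g)]=O(d\log D/D)$, uniformly in $f$ and $\mathcal P$ (Blumer et al., 1989). Take $D$ large enough that this is at most $2^{-n-i-1}/m$. The chosen classifiers partition $\mathcal X$ into finitely many cells, and $g$ is constant on each cell. The companions of $X_i$ are the first $m$ fresh examples in the cell of $X_i$. They exist almost surely, and they need only be constructed if $X_i$ is requested.

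Given the partition, each companion $X'$ has marginal law $\mathcal P$ and satisfies $g(X')=g(X_i)$. So
$$\mathbb P(f(X')\ne f(X_i))\le2\,\mathbb E[\operatorname{er}(g)]\le2^{-n-i}/m.$$
By a union bound, with probability at least $1-2^{-n}$, every companion of every $X_i$ has $f$-value $f(X_i)$.

Answer each request made outside $\mathcal B$ by a majority vote of the labels of its companions. Conditional on all the unlabeled examples and on the past, these labels are independent. On the event above, Hoeffding's inequality shows that each vote differs from $f(X_i)$ with probability at most $e^{-2\eta^2m}$. The simulation thus uses at most $n'$ labels, and it agrees with the hybrid except with probability
$$2^{-n}+ne^{-2\eta^2m}=(n')^{-\omega(1)}.$$

Fix $\xi>0$. For small $\varepsilon$ and every $n'\ge\varepsilon^{-\xi}\Lambda(\varepsilon/2)$, this probability is at most $\varepsilon/2$. Since $\Lambda(\varepsilon/2)=O(d/\varepsilon)$, we also have $n\ge\Lambda(\varepsilon/2)$. Hence the simulation has label complexity at most $(1/\varepsilon)^{o(1)}\Lambda(\varepsilon/2)$. Lemma 15 with $p=1$ gives (2), and the bound on the limit inferior follows as before. ∎
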